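# The Price of Quantizing a Measure Before Seeing Its Transport Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantization accelerates optimal transport (OT) by replacing each measure with a few weighted points, chosen without looking at the other measure. We ask how much accuracy this independence costs. Fix any compactly supported measure, in any dimension, and suppose that for each target some clustering into $k$ points preserves the quadratic transport cost within $\epsilon$. We prove that a single soft clustering into $2k$ points then preserves the cost to all targets within $O(\epsilon\log k\log\log k)$. A clustering into $3k$ points with this guarantee can be computed in polynomial time. A loss of order $\log k/\log\log k$ is unavoidable when the targets range over a cube. Optimal $k$-means has no such guarantee: its worst-case error on the unit ball is exactly of order $k^{-(d+2)/(d(d+1))}$, slower than subsampling for every $d\ge3$.

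---

Optimal transport between large point clouds is expensive, so it is common to summarize the clouds first. Beugnot et al. (2021) cluster each measure with $k$-means++, weight each center by the mass of its cell, and solve the resulting $k\times k$ problem. A summary of $\mu$ built this way can be stored and compared with any number of targets $\nu$.

Two issues stand between this procedure and a sharp guarantee:

- The *objective* being minimized is the distance from $\mu$ to its summary, which controls the error only through the triangle inequality. The actual error can be much smaller, because displacements inside a cluster cancel.
- The *best clustering* depends on $\nu$. Merging two points is harmless if they are sent to the same place, and another target may send them far apart.

The second issue raises the question studied here. If every target admits a good clustering of $\mu$, must one clustering be good for all targets? The minimax theorem supplies a random clustering that is good on average for each target. This does not settle the matter, because a target may be chosen after the summary has been drawn.

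We show that the answer is yes, up to a factor $(\log k)^{1+o(1)}$, and that in general this factor is necessary. The proof turns the random clustering into a Markov chain whose time reversal is almost a martingale. After about $\log k$ steps, the chain regenerates from a short list of fixed distributions, and these define the clusters.

**Related work.** Clustering $\mu$ with the target in hand amounts to optimizing over plans of low nonnegative rank (Forrow et al., 2019; Scetbon et al., 2021). Schmidt et al. (2026) give approximation algorithms for that problem, one pair of measures at a time. For summaries chosen separately, Beugnot et al. (2021) bound the error by the quantization error. Jacobs and Phillips (2026) improve on this for grids and Hölder densities, and Maggioni (2026) does so under a quadratic growth condition on the reduced costs. Our bound needs no regularity and compares with the best clusterings of the given measure.

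Replacing cells by their centroids lowers a measure in convex order (Jourdain and Pagès, 2022). The resulting Jensen gap is the objective of Bregman clustering (Banerjee et al., 2005). Rates for this gap are known for a fixed convex function, such as the negative entropy (Kartowsky and Tal, 2017), and for convex Lipschitz functions on the line (Lemaire et al., 2019). Painsky and Wornell (2018) seek one clustering for many Bregman divergences by bounding a class of them by the Kullback–Leibler divergence. We know of no earlier comparison, measure by measure, between one clustering and the separately optimized ones.

Our proof adapts three existing ideas: the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015), the construction of small sets for Markov chains (Nummelin, 1984), and the filtering step of Lin and Vitter (1992).

**Contributions.**

- **Upper bound:** With $k+m$ clusters, $m<k$, not knowing the target costs a factor $O\big(\frac{k}{m+1}\log k\log\log k\big)$. The constant is absolute.
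- **Lower bounds:** Both a factor $k/(m+1)$ and a factor $\log k/\log\log k$ occur.
- **$k$-means:** We determine the worst-case error of exact $k$-means followed by transport.

**Notation.** Targets $\nu$ are probability measures on a convex body $\mathcal Y=-\mathcal Y\subset\mathbb R^d$, for example a ball or a cube. We write $|x|$ for the Euclidean norm and $\|x\|=\max_{y\in\mathcal Y}\langle x,y\rangle$. Let $\mathcal F$ be the set of convex functions on $\mathbb R^d$ whose subgradients lie in $\mathcal Y$. These are the convex functions that are 1-Lipschitz for $\|\cdot\|$.

Let $\mu$ be a compactly supported probability measure. A *$K$-clustering* is a family $b=(b_1,\dots,b_K)$ of nonnegative Borel functions summing to one. Partitions are the case $b_j\in\{0,1\}$. Ignoring empty clusters, set
$$p_j=\int b_j\,d\mu,\qquad c_j=\frac1{p_j}\int x\,b_j\,d\mu,\qquad \mu_b=\sum_jp_j\delta_{c_j},\qquad v(b)=\sum_j\int|x-c_j|^2b_j\,d\mu .$$
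The quantity $W_2^2(\mu_b,\nu)+v(b)$ is the cost of the best plan in which all the mass of a cluster is distributed in the same way. Its excess over the optimum is
$$\operatorname{Bias}(b,\nu)=W_2^2(\mu_b,\nu)+v(b)-W_2^2(\mu,\nu)\ge0 .$$
With infima over $k$-clusterings, we compare
$$\operatorname{Aware}_k(\mu)=\sup_\nu\inf_b\operatorname{Bias}(b,\nu),\qquad \operatorname{Blind}_k(\mu)=\inf_b\sup_\nu\operatorname{Bias}(b,\nu).$$

## 1 Algorithm Overview

Let $\mu$ have finite support $\Omega$. For a stochastic matrix $R$ on $\Omega$, define its *drift*
$$\Delta(R)=\sum_z\Big\|\sum_x\mu(x)R(x,z)(z-x)\Big\| .$$
Think of $R(x,z)$ as the probability that $x$ is represented by $z$. The drift is small when each $z$ is close to the mean of the points it represents. We first solve
$$\min\ \Delta(R)\quad\text{subject to}\quad \mu R=\mu,\qquad\sum_z\max_xR(x,z)\le k.\tag{1}$$
This is a second-order cone program when $\mathcal Y$ is a ball, and a linear program when it is a cube. The last constraint relaxes the requirement that only $k$ representatives be used. The constraint $\mu R=\mu$ lets us iterate $R$ while the drift grows at most linearly.

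> **Algorithm 1: One summary for all targets**
>
> **Input:** A finitely supported measure $\mu$; an integer $k$.
> **Output:** A clustering with at most $3k$ clusters.
>
> 1. Solve (1) to obtain $R$.
> 2. Form $G=\theta R\,(I-(1-\theta)R)^{-1}$, with $1/\theta$ of order $\log(2k)$.
> 3. Find $O(k\log(2k))$ probability vectors $\xi_j$, called *anchors*, such that every row of $G^3$ dominates a combination $\sum_j\beta_j(x)\xi_j$ of total weight at least $1/4$.
> 4.ess Run the chain further to reduce the number of anchors to $3k$, updating the weights $\beta_j(x)$.
> 5. Return $b_j(x)=\beta_j(x)/\sum_i\beta_i(x)$.

Steps 3 and 4 are specified in §2.3. They use only matrix operations, greedy clustering and quartiles.

**Theorem 1 (Informal).** *Algorithm 1 runs in polynomial time. Against every target, its output has bias at most $O(\log k\log\log k)\cdot\operatorname{Aware}_k(\mu)$. In general, no clustering of this size can guarantee a factor $o(\log k/\log\log k)$.*

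**Remark 1.** Program (1) has $|\Omega|^2$ variables. The algorithm is therefore meant for a measure that will be stored or compared with many targets. It does not accelerate a single comparison.

## 2 Theoretical analysis

### 2.1 Bounding bias

We begin by removing the target from the problem.

**Definition 1 (Jensen gap).** For $\psi\in\mathcal F$, let $J(b,\psi)=\int\psi\,d\mu-\int\psi\,d\mu_b\ge0$. With the infimum over $k$-clusterings, put
$$J(b)=\sup_{\psi\in\mathcal F}J(b,\psi),\qquad \gamma_k(\mu)=\sup_{\psi\in\mathcal F}\inf_bJ(b,\psi).$$

Given $\psi$, we fix a Borel choice of subgradients $u(z)\in\partial\psi(z)$ and write
$$D_\psi(x,z)=\psi(x)-\psi(z)-\langle u(z),x-z\rangle\ge0 .$$
Since $\psi(c_j)\ge\psi(z)+\langle u(z),c_j-z\rangle$, all points $z_j$ satisfy
$$J(b,\psi)\le\sum_j\int D_\psi(x,z_j)\,b_j(x)\,d\mu(x),\tag{2}$$
with equality for $z_j=c_j$. In particular,
$$\inf_bJ(b,\psi)=\inf_{z_1,\dots,z_k}\int\min_jD_\psi(x,z_j)\,d\mu(x).\tag{3}$$

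**Proposition 1.** *For every $b$, $\sup_\nu\operatorname{Bias}(b,\nu)=2J(b)$. Moreover, $2\gamma_k(\mu)\le\operatorname{Aware}_k(\mu)$.*

*Proof.* Let $M(\alpha,\nu)$ be the largest value of $\int\langle x,y\rangle\,d\pi$ over couplings of $\alpha$ and $\nu$. Expanding squares and applying Kantorovich duality,
$$\operatorname{Bias}(b,\nu)=2[M(\mu,\nu)-M(\mu_b,\nu)],\qquad M(\alpha,\nu)=\inf_{\psi\in\mathcal F}\int\psi\,d\alpha+\int\psi^*d\nu .\tag{4}$$
Hence $\operatorname{Bias}(b,\nu)\le2J(b)$. Conversely, given $\psi$, take $\nu=u_\#\mu$. Then $\psi$ attains the infimum defining $M(\mu,\nu)$, so $\operatorname{Bias}(b,\nu)\ge2J(b,\psi)$ for every $b$. Both claims follow. ∎

We prove the main result for the smaller benchmark $\gamma_k$.

**Theorem 2 (Price of not knowing the target).** *There is an absolute constant $C$ such that, for all $d$, $\mathcal Y$, $\mu$ and integers $0\le m<k$,*
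$$\operatorname{Blind}_{k+m}(\mu)\le C\,\frac{k}{m+1}\,\log(2k)\,\log\log(4k)\;\gamma_k(\mu).\tag{5}$$
*For $K\ge2k(\log_2k+2)$, we also have $\operatorname{Blind}_K(\mu)\le C\log(2k)\,\gamma_k(\mu)$.*

*If $\mu$ has $n\ge k$ atoms, Algorithm 1 returns a $3k$-clustering whose bias is at most $C\log(2k)\log\log(4k)\,\gamma_k(\mu)$ for every target. Besides solving (1), it uses polynomially many real operations in $n$.*

If (1) is solved only to additive accuracy $\epsilon$, the last bound holds with $\gamma_k+\epsilon$ in place of $\gamma_k$.

Until the end of the proof, $\mu$ has finite support $\Omega$. Let $\mathcal M_k$ be the convex hull of the transition matrices of maps $\chi:\Omega\to\Omega$ that take at most $k$ values. It contains every stochastic matrix with at most $k$ nonzero columns. By convexity, all its elements satisfy the last constraint in (1).

**Lemma 1 (A chain with small drift).** *Some $R\in\mathcal M_k$ satisfies $\mu R=\mu$ and $\Delta(R)\le\gamma_k(\mu)$.*

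*Proof.* For $g\in\mathbb R^\Omega$ and $u\in\mathcal Y^\Omega$, let $\ell_z(x)=g(z)+\langle u(z),x-z\rangle$ and
$$\mathcal L(R;g,u)=\sum_{x,z}\mu(x)R(x,z)\,[g(x)-\ell_z(x)].$$
The supremum over $(g,u)$ is $\Delta(R)$ if $\mu R=\mu$, and $+\infty$ otherwise. The function $\mathcal L$ is bilinear and $\mathcal M_k$ is compact and convex. By the minimax theorem, it suffices to show that $\min_R\mathcal L\le\gamma_k$ for each fixed $(g,u)$.

The function $\psi=\max_z\ell_z$ belongs to $\mathcal F$, and $\psi\ge g$ on $\Omega$. Given a $k$-clustering $b$, choose $z_j\in\Omega$ with $\ell_{z_j}(c_j)=\psi(c_j)$, and set $R(x,z)=\sum_jb_j(x)\mathbf 1_{z=z_j}$. Then $R\in\mathcal M_k$ and $\mathcal L(R;g,u)\le J(b,\psi)$. Take the infimum over $b$. ∎

**Definition 2 (Anchored matrix).** A stochastic matrix $H$ is *$(K,s)$-anchored* if there are at most $K$ probability vectors $\xi_j$ and weights $\beta_j(x)\ge0$ such that, for every $x$,
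$$H(x,\cdot)\ge\sum_j\beta_j(x)\,\xi_j\quad\text{entrywise},\qquad\sum_j\beta_j(x)\ge s .$$

**Lemma 2 (From anchors to clusters).** *Let $\mu R=\mu$, and let $H=\mathbb E\,R^{T}$ for a random nonnegative integer $T$. If $H$ is $(K,s)$-anchored, then $b_j=\beta_j/\sum_i\beta_i$ satisfies $J(b)\le\Delta(R)\,\mathbb ET/s$.*

*Proof.* Fix $\psi\in\mathcal F$, and let $(X_t)$ be the chain with kernel $R$ started from $\mu$. For $i<t$, the Markov property gives
$$\mathbb E\langle u(X_t),X_{i+1}-X_i\rangle=\mathbb E\big\langle (R^{t-i-1}u)(X_{i+1}),X_{i+1}-X_i\big\rangle\le\Delta(R),$$
because $R^{t-i-1}u$ takes values in $\mathcal Y$. Since $X_0$ and $X_t$ have the same law,
$$\mathbb E\,D_\psi(X_0,X_t)=\mathbb E\langle u(X_t),X_t-X_0\rangle\le t\,\Delta(R).$$
Now average (2) over $z_j\sim\xi_j$ and use $D_\psi\ge0$:
$$J(b,\psi)\le\sum_{x,z}\mu(x)\sum_jb_j(x)\xi_j(z)D_\psi(x,z)\le\frac1s\sum_{x,z}\mu(x)H(x,z)D_\psi(x,z)\le\frac{\Delta(R)\,\mathbb ET}{s}.\qquad∎$$

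Entrywise domination matters here. An approximation in total variation would leave an error proportional to the diameter of $\Omega$, which may be far larger than $\gamma_k$.

### 2.2 Controlling the number of anchors

What remains is a problem about Markov chains, with no geometry in it. Let $R$ be feasible for (1), and put $\omega(z)=\max_xR(x,z)>0$. For $0<\theta\le1/2$, define
$$G_0=\theta\sum_{t\ge0}(1-\theta)^tR^t,\qquad G=RG_0,\qquad\lambda=\omega G_0,\qquad\eta=2\theta(1+\log k).$$
Thus $G$ runs the chain for a random time of mean $1/\theta$. We write $G_w$ for its rows, and take square roots of vectors entrywise. The vector $\lambda$ is positive and has mass at most $k$. Every probability vector $\sigma$ satisfies $\sigma R\le\omega$, and hence $\sigma G\le\lambda$. Also,
$$(1-\theta)RG=(1-\theta)GR\le G,\qquad(1-\theta)\lambda R\le\lambda.\tag{6}$$

The first lemma says that a typical step changes little in either the law of the future or the likelihood of the past.

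**Lemma 3 (Entropy bounds).** *Let $\kappa(w)=\sum_zR(w,z)\,|\sqrt{G_w}-\sqrt{G_z}|^2$. For any probability vector $\sigma$, put $p=\sigma G$ and $f=p/\lambda$. Then*
$$\sum_wp(w)\kappa(w)\le\eta,\qquad\sum_{w,z}\lambda(w)R(w,z)\big(\sqrt{f(w)}-\sqrt{f(z)}\big)^2\le\eta .$$

*Proof.* We use the elementary inequality
$$(\sqrt a-\sqrt{a'})^2\le a\log(a/a')-a+a'.\tag{7}$$
Let $h(w)=\sum_vG_w(v)\log(\lambda(v)/G_w(v))$. Each logarithm is nonnegative, and $h\le\log k$ by Jensen's inequality. By (6) and then (7),
$$h(w)\ge(1-\theta)\sum_zR(w,z)\big[h(z)+\mathrm{KL}(G_z\,\|\,G_w)\big]\ge(1-\theta)\big[(Rh)(w)+\kappa(w)\big].$$
Thus $(1-\theta)\kappa\le(I-(1-\theta)R)h$. Multiply on the left by $\sigma G$. Since $G(I-(1-\theta)R)=\theta R$, we obtain $(1-\theta)\,p\kappa\le\theta\log k$, which proves the first bound.

For the second, put $g=\log(1/f)$ on the support of $p$. Then $g\ge0$ and $pg\le\log k$. By (6), $pR\le p/(1-\theta)$ and $(\lambda R)f\le1/(1-\theta)$. By (7), the sum is at most
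$$(pR)g-pg+(\lambda R)f-1\le\frac{\theta}{1-\theta}\,(pg+1)\le\eta.\qquad∎$$

Next comes the filtering argument of Lin and Vitter (1992).

**Lemma 4 (Filtering).** *For any map $\Xi$ from $\Omega$ to a Euclidean space, there is a map $\chi:\Omega\to\Omega$ with at most $2k$ values such that, for every $w$,*
$$|\Xi(w)-\Xi(\chi(w))|^2\le8\sum_zR(w,z)\,|\Xi(w)-\Xi(z)|^2 .$$

*Proof.* Let $r(w)^2$ be twice the sum on the right, and let $B_w=\{z:|\Xi(z)-\Xi(w)|\le r(w)\}$. Markov's inequality gives $\omega(B_w)\ge R(w,B_w)\ge1/2$. Scan the points by increasing $r$. Keep $w$, with $\chi(w)=w$, if $B_w$ is disjoint from the sets kept so far. Otherwise send $w$ to a kept point whose set meets $B_w$. That point is within $2r(w)$ in the embedding. The kept sets are disjoint, so there are at most $2k$. ∎

For a map $\chi$ and a probability vector $p$, define the *defect*
$$\operatorname{def}(p,\chi)=\min_{a:\Omega\to[0,\infty)}\ \sum_w\big\|p(w)G_w-\lambda(w)\,a(\chi(w))\,G_{\chi(w)}\big\|_1 .$$
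It is 1-Lipschitz in $p$ for $\|\cdot\|_1$. A small defect means that the joint law $p(w)G(w,v)$ is nearly a product on each fiber of $\chi$. The next lemma converts this approximation into exact domination.

**Lemma 5 (Quartile anchors).** *Suppose $\chi$ takes $K$ values. There are at most $K$ probability vectors, not depending on $p$, such that every $pG$ dominates a nonnegative combination of them of total weight at least $(1-13\operatorname{def}(p,\chi))/2$.*

*Proof.* For a random variable $U\ge0$, let $Q(U)=\max\{t:\mathbb P(U\ge t)\ge3/4\}$. By Markov's inequality,
$$Q(U)\ge a-4\,\mathbb E|U-a|\qquad\text{for every real }a.\tag{8}$$
For each fiber $A$ of $\chi$, draw $W\in A$ with probability proportional to $\lambda$. Put $f=p/\lambda$, $q_A=Q(f(W))$ and $\xi_A(v)=Q(G(W,v))$. For each $v$, the events $f(W)\ge q_A$ and $G(W,v)\ge\xi_A(v)$ hold together with probability at least $1/2$. Hence
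$$pG\ge\frac12\sum_A\lambda(A)\,q_A\,\xi_A .\tag{9}$$
The anchors are the nonzero vectors $\xi_A$, normalized. It remains to bound the mass of the right side.

Take a minimizer in the definition of the defect. On the fiber $A=\chi^{-1}(t)$, write $a_A=a(t)$ and $e_A=\mathbb E\|f(W)G_W-a_AG_t\|_1$, so that $\sum_A\lambda(A)e_A=\operatorname{def}(p,\chi)$. Comparing total masses gives $\mathbb E|f(W)-a_A|\le e_A$. The triangle inequality then gives $a_A\mathbb E\|G_W-G_t\|_1\le2e_A$. By (8),
$$q_A\ge a_A-4e_A,\qquad a_A\|\xi_A\|_1\ge a_A-8e_A .$$
Therefore $q_A\|\xi_A\|_1\ge a_A-12e_A$: this is trivial if the right side is nonpositive, and otherwise follows by multiplying. Finally, $\sum_A\lambda(A)a_A\ge1-\operatorname{def}(p,\chi)$. Sum over $A$ in (9). ∎

Say that $\chi$ *serves* $\sigma$ if $\operatorname{def}(\sigma G,\chi)\le1/52$. In that case $\sigma G^2$ dominates a combination of the anchors of $\chi$ of weight at least $1/4$.

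**Lemma 6 (One map serves most starting laws).** *Given probability vectors $\sigma_1,\dots,\sigma_N$, one can compute a map with at most $2k$ values that serves all but at most $10^6\eta N$ of them. If $R\in\mathcal M_k$, such a map exists with at most $k$ values.*

*Proof.* Let $f_i=\sigma_iG/\lambda$ and $\Xi_i(w)=\sqrt{f_i(w)G_w}$. Then
$$|\Xi_i(w)-\Xi_i(z)|^2\le2f_i(w)\,|\sqrt{G_w}-\sqrt{G_z}|^2+2\big(\sqrt{f_i(w)}-\sqrt{f_i(z)}\big)^2,$$
so Lemma 3 gives
$$\sum_i\sum_{w,z}\lambda(w)R(w,z)\,|\Xi_i(w)-\Xi_i(z)|^2\le4\eta N.\tag{10}$$
Apply Lemma 4 to $\Xi=(\Xi_1,\dots,\Xi_N)$. The resulting $\chi$ satisfies $\sum_id_i\le32\eta N$, where
$$d_i=\sum_w\lambda(w)\,|\Xi_i(w)-\Xi_i(\chi(w))|^2 .$$
If $R\in\mathcal M_k$, the left side of (10) is an average of $\sum_id_i$ over maps with at most $k$ values, and we take the best of these instead.

For a probability vector $P$ and a nonnegative vector $P'$, Cauchy–Schwarz gives $\|P-P'\|_1\le\rho(2+\rho)$, where $\rho=|\sqrt P-\sqrt{P'}|$. Choosing $a=f_i$ therefore shows that $\operatorname{def}(\sigma_iG,\chi)\le\sqrt{d_i}\,(2+\sqrt{d_i})$. So $\sigma_i$ is served whenever $d_i\le156^{-2}$. This test fails for at most $32\cdot156^2\,\eta N\le10^6\eta N$ indices. ∎

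### 2.3 Proof of Theorem 2

Choose $\theta$ so that $10^6\eta=1/2$. Then $1/\theta=O(\log(2k))$, and each use of Lemma 6 serves at least half of the laws given to it.

**Anchoring every row.** Apply Lemma 4 to $w\mapsto\sqrt{G_w}$, obtaining a map $\chi_0$ with at most $2k$ values. By Cauchy–Schwarz and Lemma 3, every $x$ satisfies
$$\sum_wG(x,w)\,\|G_w-G_{\chi_0(w)}\|_1\le2\sqrt{8\eta}\le\frac1{52}.\tag{11}$$
Apply Lemma 6 repeatedly to those Dirac masses on $\chi_0(\Omega)$ that are not yet served. At most $\log_2k+2$ maps serve all of them. Together these maps have at most $N_1=2k(\log_2k+2)$ anchors.

For each $w$, use the map $\chi$ that serves $\delta_{\chi_0(w)}$. Then $\operatorname{def}(G_w,\chi)\le1/52+\|G_w-G_{\chi_0(w)}\|_1$. Apply Lemma 5 to each term of $G^3(x,\cdot)=\sum_wG(x,w)\,G_wG$. By (11), the total weight is at least $(1-13/26)/2=1/4$. Hence $G^3$ is $(N_1,1/4)$-anchored. Lemmas 1 and 2 and Proposition 1 give the second bound of the theorem.

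**First reduction.** Treat the current anchors as starting laws $\sigma$. After $\lceil\log_2(N_1/k)\rceil$ uses of Lemma 6, at most $k$ are unserved. Form a new list from the anchors of these maps, together with $\sigma G^2$ itself for each unserved $\sigma$. Every $\sigma G^2$ dominates a combination from the new list of weight at least $1/4$. Thus $G^5$ is $(N_2,1/16)$-anchored, where
$$N_2=2k\lceil\log_2(N_1/k)\rceil+k=O(k\log\log(4k)).$$

**Second reduction.** Choose new parameters $\theta',\eta',G'$ with $10^6\eta'N_2=(m+1)/2$. Then
$$\frac1{\theta'}=O\Big(\frac{k}{m+1}\log(2k)\log\log(4k)\Big).$$
One use of Lemma 6 now leaves at most $m$ anchors unserved. As before, $H=G^5G'^2$ is $(2k+m,1/64)$-anchored, and it is $(k+m,1/64)$-anchored if $R\in\mathcal M_k$. Its mean running time is $5/\theta+2/\theta'$.

Taking $R$ from Lemma 1 and applying Lemma 2 proves (5). For the algorithm, take $m=k-1$ and let $R$ solve (1). Its drift is at most $\gamma_k$ by Lemma 1. All later steps are explicit operations on arrays of polynomial size.

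**General measures.** Partition the support of $\mu$ into finitely many sets of $\|\cdot\|$-diameter at most $\epsilon$, and let $\mu'$ be the resulting centroid measure. The integrand in (3) is 2-Lipschitz, so $\gamma_k(\mu')\le\gamma_k(\mu)+2\epsilon$. A clustering of $\mu'$ pulls back to a clustering of $\mu$ with the same masses and centroids, and its gap increases by at most $\epsilon$. Let $\epsilon\to0$. ∎

**Remark 2 (Other summaries).** The algorithm also competes with summaries that do not come from clustering, such as weighted subsamples. Suppose $\mu'$ has $k$ atoms and, for some constant $a$, satisfies $|W_2^2(\mu',\nu)+a-W_2^2(\mu,\nu)|\le\epsilon$ for all targets. Comparing with $\nu=\delta_0$ gives $|M(\mu,\nu)-M(\mu',\nu)|\le\epsilon$. Taking $\nu=u_\#\mu$ and $\nu=u_\#\mu'$ gives $|\int\psi\,d(\mu-\mu')|\le\epsilon$ on $\mathcal F$. Apply this to $\psi$ and to the maximum of its tangents at the atoms of $\mu'$. By (3), $\gamma_k(\mu)\le2\epsilon$.

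**Remark 3 (Hard clusters).** If $\mu$ has no atoms, every clustering has the same masses and centroids as some partition (Dvoretzky et al., 1951). Theorem 2 then holds for partitions. If $\mu$ has finite support, the $K$-clusterings with given masses and centroids form a polytope, whose vertices split at most $K(d+1)$ atoms. Making these atoms singletons gives a partition into at most $(d+2)K$ cells with no larger gap.

## 3 Regularized Transport

The same summaries can be passed to Sinkhorn's algorithm, and both measures can be summarized independently. For $\varepsilon\ge0$, let
$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_\pi\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),$$
where $\pi$ ranges over couplings and $\mathrm{OT}_0=W_2^2$.

**Proposition 2.** *Let $\mu$ and $\nu$ be supported in $\mathcal Y$, with clusterings $b$ and $b'$. For every $\varepsilon\ge0$,*
$$0\le\mathrm{OT}_\varepsilon(\mu_b,\nu_{b'})+v(b)+v(b')-\mathrm{OT}_\varepsilon(\mu,\nu)\le2J(b)+2J(b').$$

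*Proof.* The standard semi-dual formula reads
$$\mathrm{OT}_\varepsilon(\alpha,\nu)=\sup_{g\in C(\mathcal Y)}\int g\,d\nu+\int(|x|^2-2\psi_g)\,d\alpha,\qquad\psi_g(x)=\frac\varepsilon2\log\int e^{(2\langle x,y\rangle-|y|^2+g(y))/\varepsilon}d\nu(y).$$
For $\varepsilon=0$, the soft maximum becomes a maximum. In both cases $\psi_g\in\mathcal F$. Replacing $\mu$ by $\mu_b$ and adding $v(b)$ raises the objective by $2J(b,\psi_g)\in[0,2J(b)]$. Repeat for $\nu$, using that $\mu_b$ is supported in $\mathcal Y$. ∎

## 4 Examples

### 4.1 Limits of any clustering

**Theorem 3 (Lower bounds).**

*(i) For $\mathcal Y=[-1,1]$ and all $0\le m<k$, some $\mu$ satisfies $\operatorname{Blind}_{k+m}(\mu)\ge\frac{k}{8(m+1)}\operatorname{Aware}_k(\mu)$.*

*(ii) For every integer $a\ge1$ there is $c_a>0$ such that, for infinitely many $k$, there are a cube $\mathcal Y=[-1,1]^N$, a measure $\mu$ and an integer $K\ge k\log^ak$ with*
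$$\operatorname{Blind}_K(\mu)\ge c_a\,\frac{\log k}{\log\log k}\,\operatorname{Aware}_k(\mu).$$
*In both cases the left side is positive.*

*Proof.* Given $\nu$, let $(X,Y)$ be an optimal coupling and put $\bar y(x)=\mathbb E[Y\mid X=x]\in\mathcal Y$. For a partition $b$, let $c(x)$ be the centroid of the cell of $x$. Since $(c(X),Y)$ couples $\mu_b$ and $\nu$, (4) gives
$$\operatorname{Bias}(b,\nu)\le2\int\langle x-c(x),\bar y(x)\rangle\,d\mu(x).\tag{12}$$

*(i)* Let $\mu$ be uniform on $\{1,\dots,n\}$, with $n=k+m+1$. Here $\bar y$ is nondecreasing. Merging $i$ and $i+1$ contributes $(\bar y(i+1)-\bar y(i))/n$ to (12). There are $\lfloor n/2\rfloor\ge\max(m+1,k/2)$ disjoint adjacent pairs, with total contribution at most $2/n$. Merging the $m+1$ cheapest gives $\operatorname{Aware}_k\le4(m+1)/(kn)$.

With $n-1$ clusters, some atom $i$ has no centroid at distance less than $1/2$. Let $\psi(x)=(x-i)^2$ for $|x-i|\le1/2$, and $\psi(x)=|x-i|-1/4$ elsewhere. Then $D_\psi(i,c_j)=1/4$ for every $j$. The equality case of (2) and Proposition 1 give $\operatorname{Blind}_{k+m}\ge1/(2n)$.

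*(ii)* Let $T$ be a large integer and $D=T^{a+2}$. By Erdős and Sachs (1963), there is a $D$-regular graph of girth at least $6T+2$ on $N\le4D^{6T+2}$ vertices. Its balls of radius $3T$ are trees. Let $P$ be its simple random walk, and let $\mu$ be uniform on the rows of
$$F=\frac1T\sum_{t=0}^{T-1}P^t .$$
These are $N$ distinct probability vectors in $\mathbb R^N$, since their supports are distinct balls. We identify them with the vertices. Set
$$k=\lceil3N(1+\log D)/D\rceil,\qquad K=\lfloor N/(4T)\rfloor .$$

*Each target admits a good partition.* Mark each vertex independently with probability $(\log D)/D$. Each vertex with a marked neighbor chooses one uniformly, and vertices making the same choice form a cell. The other vertices are singletons. The expected number of cells is at most $N(1+\log D)/D$.

Let $\Pi(x,\cdot)$ be uniform on the cell of $x$, and let $P_2(x,\cdot)$ be uniform on the vertices at distance two. The cell of $x$ depends only on choices within distance three, where the graph is a regular tree. By symmetry, $\mathbb E\Pi=(1-q)I+qP_2$ for some $q\in[0,1]$. Hence
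$$(I-\mathbb E\Pi)F=\frac{qD}{D-1}(I-P^2)F=\frac{qD}{D-1}\cdot\frac{I+P-P^T-P^{T+1}}T ,$$
whose rows have $\ell_1$ norm at most $6/T$. For a fixed target, (12) bounds the expected bias by $12/T$. By Markov's inequality, some outcome has at most $k$ cells and bias at most $36/T$. So $\operatorname{Aware}_k\le36/T$.

*Every $K$-clustering admits a bad target.* Its centroids $c_j$ are probability vectors on the vertices. Call a vertex set *local* if it is connected and lies in a ball of radius $T$. For fixed $j$, the local sets $S$ with $c_j(S)>1/2$ intersect pairwise. If there are any, they all lie in one ball of radius $3T$, so they are pairwise intersecting subtrees of a tree. They therefore share a vertex. Choose one such vertex for each $j$, forming a set $V$ with $|V|\le K$.

Define $\psi(\zeta)=\max_S\sum_{v\in S}\zeta(v)$, over local sets avoiding $V$, including the empty set. Then $\psi\in\mathcal F$, and $\psi(c_j)\le1/2$ for every $j$. On the other hand, the vertices reachable from $x$ within $T$ steps without meeting $V$ form such a set. So $\psi(F(x,\cdot))$ is at least the probability that the first $T$ positions of the walk from $x$ avoid $V$. Averaging over $x$ gives $\int\psi\,d\mu\ge1-TK/N\ge3/4$. Thus $J(b)\ge1/4$ and $\operatorname{Blind}_K\ge1/2$.

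The ratio is at least $T/72$. Since $N\ge(D-1)^{3T}$, we have $T\le\log k\le O_a(T\log T)$. Hence $T/72\ge c_a\log k/\log\log k$. Also, $K/k$ is of order $T^{a+1}/\log T$, which exceeds $\log^ak$ for large $T$. ∎

### 4.2 Limits of $k$-means

Let $\mathcal Y$ be the Euclidean unit ball $B$, and let $\mu$ be supported in $B$. Constants in this subsection depend on $d$.

A classical argument gives $\gamma_k(\mu)\le Ck^{-2/d}$. Cut $2B$ into $k$ sets of diameter $O(k^{-1/d})$, and cluster $x$ according to the set containing $x+u(x)$. Within a cluster,
$$D_\psi(x,z)\le\langle u(x)-u(z),x-z\rangle\le\tfrac14|x+u(x)-z-u(z)|^2=O(k^{-2/d}).$$
Exact $k$-means, the idealized form of the quantizer of Beugnot et al. (2021), misses this benchmark by a power of $k$.

**Theorem 4 (Worst-case bias of $k$-means).** *Let $\alpha_d=\frac{d+2}{d(d+1)}$. Every optimal $k$-means partition $b$ of a measure on $B$ satisfies $\sup_\nu\operatorname{Bias}(b,\nu)\le Ck^{-\alpha_d}$. For all large $k$, there are a measure $\mu$ on $B$ and a two-point target for which the unique optimal partition has bias at least $ck^{-\alpha_d}$.*

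*Proof. Upper bound.* We may assume that $k\ge4$ and that the support has more than $k$ points. Let $c(x)$ be the center assigned to $x$, which is the centroid of its cell, and put $\rho(x)=|x-c(x)|$.

At least $k/2$ cells have mass at most $2/k$. Two of their centers are within $Ck^{-1/d}$ of each other. Deleting either one and assigning its cell to the other costs at most $\Lambda=Ck^{-1-2/d}$. The freed center can be placed at any $z$, so by optimality it gains at most $\Lambda$ outside the deleted cell. Doing this for both centers gives
$$\int\big(\rho(x)^2-|x-z|^2\big)_+d\mu(x)\le2\Lambda\qquad\text{for every }z .$$
Consequently $\mu(Q\cap\{\rho\ge t\})\le3\Lambda/t^2$ for every cube $Q$ of diameter $t/2$.

Fix $\psi\in\mathcal F$ and $t\le2$. With $\tau=5\sqrt d\,t$, let
$$\Theta(w)=\sum_{i=1}^d\big[\psi(w+\tau e_i)+\psi(w-\tau e_i)-2\psi(w)\big].$$
The $i$-th term is nonnegative and has integral at most $2\tau^2$ on each line parallel to $e_i$. Hence $\int_{2B}\Theta\le Ct^2$. The convex hull of the points $w\pm\tau e_i$ contains $B(w,5t)$, so $0\le D_\psi(\cdot,w)\le\Theta(w)$ on that ball. If $x,w\in Q$ and $\rho(x)<2t$, the points $x$, $c(x)$ and $2c(x)-x$ lie in this ball. Therefore
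$$D_\psi(x,c(x))\le\psi(x)+\psi(2c(x)-x)-2\psi(c(x))\le2\Theta(w).$$
Average over $w\in Q$ and sum over the cubes of a grid that meet $B$:
$$\int_{\{t\le\rho<2t\}}D_\psi(x,c(x))\,d\mu\le\frac{C\Lambda}{t^{d+2}}\int_{2B}\Theta\le C\Lambda t^{-d}.$$
On $\{\rho<t_0\}$ we use $D_\psi\le2t_0$. Summing over $t=2^it_0$ gives $J(b)\le2t_0+C\Lambda t_0^{-d}$. Choose $t_0=\Lambda^{1/(d+1)}$.

*Lower bound.* Let $r=c_0k^{-\alpha_d}$, with $c_0$ small. Choose $L\asymp r^{1-d}$ points $z$ in $\{z_1=0,\ |z|\le1/2\}$, pairwise at least $10r$ apart. Give each point $z\pm re_1$ mass $1/(4L)$. For large $k$ we have $L\le k/2$. Spread the remaining mass equally over $k-L$ points of $B\cap\{x_1\ge1/2\}$, pairwise at least $h\asymp k^{-1/d}$ apart.

Placing a center at each midpoint $z$ and at each single point costs $L\epsilon_0$, where $\epsilon_0=r^2/(2L)\asymp c_0^{d+1}k^{-1-2/d}$. Choose $c_0$ so that $h^2/(8k)\ge16\epsilon_0$.

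Consider the $k$ disjoint open balls of radius $5r$ about the midpoints and of radius $h/2$ about the single points. The atoms in a ball with no center cost at least $16\epsilon_0$. A pair whose ball has exactly one center costs at least $\epsilon_0$. If $j$ balls are empty, at most $j$ contain several centers, so the total cost is at least $16j\epsilon_0+(L-2j)\epsilon_0$. An optimal solution thus has $j=0$, and equality forces the centers described above.

For $\psi(x)=|x_1|$, this partition has gap $r/2$. By the proof of Proposition 1, its bias against $\nu=\frac14\delta_{-e_1}+\frac34\delta_{e_1}$ is at least $r$. ∎

**Remark 4.** Since $v(b)=O(k^{-2/d})$, the same worst-case rate holds without the correction $v(b)$. The plug-in estimator of $W_2^2$ on $k$ samples has expected error $O(k^{-\min(1/2,\,2/d)})$, with an extra logarithm for $d=4$ (Chizat et al., 2020). It therefore beats exact $k$-means on these examples whenever $d\ge3$. This is consistent with Beugnot et al. (2021), whose comparison is between upper bounds obtained from the triangle inequality.

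## 5 Conclusion

With twice as many clusters, the worst-case price of summarizing a measure before seeing its target lies between constant multiples of $\log k/\log\log k$ and $\log k\log\log k$. The upper bound holds for every measure, dimension and target body $\mathcal Y$, whereas $k$-means can lose a power of $k$.

Our logarithmic lower bound uses cubes of growing dimension. We do not know whether a logarithm is needed for Euclidean balls or in fixed dimension. The constants in Algorithm 1 are large, and we have not tested it numerically.
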